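\documentclass[11pt]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\title[The Memory of Lyapunov Functions for BB Dynamics]{The Sharp Memory Requirement of Lyapunov Functions for Quadratic Barzilai--Borwein Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

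\begin{abstract}
Yang and Yuan recently found a Lyapunov function for the Barzilai--Borwein (BB) method on strongly convex quadratics. It is built from spectral projectors of the Hessian, which the method cannot observe. We determine how much of the trajectory an observable Lyapunov function must use. For quadratics in dimension $d$ with condition number at most $\kappa$, the least number of consecutive iterates, gradients and objective gaps from which a positive definite Lyapunov function can be formed is
\[
  \Theta\bigl(\min\{d,\sqrt\kappa\}\bigr),
\]
for both BB1 and BB2. The lower bound assumes nothing about the form or regularity of the function. Knowledge of the minimizer separates the two rules. For BB1 the answer is unchanged, whereas for BB2 the sum of the squared sides of the triangle with vertices $x_k,x_{k+1},x_*$ contracts at every step. We also prove that no safeguard based on a bounded window of iterates can globalize the method while leaving it unchanged on quadratics.
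\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal Q(d,\kappa)$ be the class of quadratic objectives
\begin{equation}\label{eq:quadratic}
  f(x)=f_*+\frac12(x-x_*)^\T H(x-x_*),
  \qquad x\in\R^d,\quad H=H^\T,\quad \spec(H)\subset[1,\kappa].
\end{equation}
Write $g_k:=\nabla f(x_k)$. The Barzilai--Borwein method \cite{BB} is the iteration $x_{k+1}=x_k-\alpha_kg_k$. It starts at $x_{-1}$ with an arbitrary warm-up step $\alpha_{-1}>0$, and for $k\ge0$ it uses one of the rules
\begin{equation}\label{eq:bb}
  \alpha_k^{\BB1}=\frac{s^\T s}{s^\T y},
  \qquad
  \alpha_k^{\BB2}=\frac{s^\T y}{y^\T y},
  \qquad
  s=x_k-x_{k-1},\quad y=g_k-g_{k-1}.
\end{equation}
A trajectory that reaches $x_*$ stays there. The method converges $R$-linearly on \eqref{eq:quadratic} \cite{Raydan1993,DaiLiao,AzmiKunisch,LiSun}, with worst asymptotic factor $(\kappa-1)/(\kappa+1)$ \cite{YYsharp}. Both the objective and the gradient norm may nevertheless increase sharply along the way.

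Yang and Yuan \cite{YYlyap} asked for a function that does decrease along the iterates. If $a<b$ are the extreme active eigenvalues and $P_a,P_b$ are their spectral projectors, they showed that
\[
  \norm{P_ag_k}^{\frac{2b}{a+b}}\norm{P_bg_k}^{\frac{2a}{a+b}}
\]
contracts at every step. This quantity vanishes as soon as one endpoint component does, so it does not bound the error. It also requires eigenspaces of $H$. A line search, or a Lyapunov analysis of the usual kind \cite{TVL}, works instead with a few consecutive iterates, gradients and function values. This leads to the following question.

\begin{quote}
How many consecutive iterates must be observed in order to form a positive definite quantity that decreases along every BB trajectory?
\end{quote}

To make the question precise, call $\mathbf r_j:=(x_j,\,g_j,\,f(x_j)-f_*)$ the $j$th \emph{record}. The \emph{centered record} has $x_j-x_*$ in place of $x_j$. Fix one of the two rules and one kind of record. A \emph{Lyapunov function with memory $m\ge1$} for $\mathcal Q(d,\kappa)$ is any function $W$ of $m$ records such that $W_k:=W(\mathbf r_k,\dots,\mathbf r_{k+m-1})$ satisfies
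\begin{equation}\label{eq:lyapunov-def}
  W_{k+1}\le W_k,
  \qquad
  \omega_1(\norm{g_k})\le W_k\le\omega_2(\norm{g_k})
  \qquad(k\ge0)
\end{equation}
on every trajectory of every $f\in\mathcal Q(d,\kappa)$. Here $\omega_1,\omega_2$ are continuous, strictly increasing, and zero at zero. The functions $W,\omega_1,\omega_2$ may depend on $d$ and $\kappa$ in any way. We do not assume that $W$ is quadratic, homogeneous, rotation invariant or continuous.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following properties for all $d\ge1$ and $\kappa\ge1$.
\begin{enumerate}
\item[(i)] For BB1, for BB2, and for BB1 with centered records, the least memory $m_*$ of a Lyapunov function for $\mathcal Q(d,\kappa)$ satisfies
\begin{equation}\label{eq:main}
  \boxed{c\min\{d,\sqrt\kappa\}\le m_*\le C\min\{d,\sqrt\kappa\}.}
\end{equation}
The upper bound is achieved by an explicit function of the gradients and steps alone, which satisfies $W_{k+1}\le(1-c/\kappa)W_k$.
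\item[(ii)] For BB2 with centered records, memory two suffices. The function
\begin{equation}\label{eq:triangle}
  W_k=\norm{x_k-x_*}^2+\norm{x_{k+1}-x_*}^2+\norm{x_{k+1}-x_k}^2
\end{equation}
satisfies $W_{k+1}\le\bigl(1-\frac1{2\kappa}\bigr)W_k$.
\end{enumerate}
\end{theorem}

The order in \eqref{eq:main} is the worst-case number of conjugate gradient iterations needed to halve the error. Thus certifying the stability of BB from its own data takes as much Krylov information as making definite progress on the problem.

The lower bound also has an algorithmic consequence. On general objectives BB needs a safeguard \cite{BurdakovDaiHuang}. The standard one compares the trial value with a fixed number of earlier values \cite{GLL,Raydan1997}. This test can reject BB steps even on quadratics, and globalizations that interfere less have long been sought \cite{Fletcher,DaiFletcher}. For a bounded window, some interference is unavoidable.

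\begin{theorem}\label{thm:divergence}
Fix BB1 or BB2 and an integer $m\ge1$. There are a dimension $d$, a coercive function $F\in C^\infty(\R^d)$ with bounded Hessian, and a BB trajectory on $F$ with $F(x_k)\to\infty$, such that any $m$ consecutive triples $(x_k,\nabla F(x_k),F(x_k))$ are also the first $m$ triples of a BB trajectory on a quadratic in $\mathcal Q(d,Cm^2)$. The constant $C$ is absolute.
\end{theorem}

Consider any safeguard that decides from the last $m$ triples, the trial point included, whether to intervene. If it never intervenes on strongly convex quadratics, then it accepts every step of this divergent trajectory.

We describe trajectories by spectral measures, following Akaike \cite{Akaike}, and we treat the two rules together by the spectral conjugacy of \cite{YYsharp}. Energies that combine the distance to the minimizer with the last step length, as \eqref{eq:triangle} does, are familiar from adaptive gradient methods and their damped BB variants \cite{MalitskyMishchenko,OuThemelis}. Those methods restrict the growth of the stepsize, whereas \eqref{eq:triangle} concerns the unmodified rule.

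The main work is the lower bound. A uniform $R$-linear estimate yields a Lyapunov function by summing $\norm{g_j}^2$ over a long enough window, but it does not say how short the window can be. The usual way to exclude a Lyapunov function is to exhibit a cycle on one member of the class \cite{GDT}. That route is closed here, since BB converges on every member. We instead construct an exponentially growing sequence, each window of which is a true trajectory on a quadratic that depends on the window. The idea of designing a problem so that an iteration behaves as prescribed is known for Krylov methods \cite{GPS}, and our passage from moments to matrices is classical Gauss quadrature \cite{GolubMeurant}. A window length of order $\sqrt\kappa$ also appears in \cite{KDG}, where it governs the acceleration of exact subspace methods on nonquadratic functions.

Section~\ref{sec:two-point} proves a two-point dissipation law, and Section~\ref{sec:upper} turns it into the upper bound. Section~\ref{sec:block} shows how to make BB take prescribed long steps. Section~\ref{sec:pump} uses these steps to build the growing sequence, and Section~\ref{sec:lower} completes the proofs.

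\section{Spectral measures and a two-point dissipation law}\label{sec:two-point}

For a positive measure $\mu$ with compact support in $(0,\infty)$, let $|\mu|$ be its mass, and put
\[
  \mean(\mu):=\frac1{|\mu|}\int\lambda\,d\mu,
  \qquad
  D_\tau\mu:=\Bigl(1-\frac\lambda\tau\Bigr)^2\mu .
\]
Set $\iota:=0$ for BB1 and $\iota:=1$ for BB2. With a trajectory on \eqref{eq:quadratic} we associate
\begin{equation}\label{eq:measure}
  \mu_k:=\sum_{\lambda\in\spec(H)}\lambda^\iota\norm{P_\lambda g_k}^2\delta_\lambda,
  \qquad
  \tau_k:=\alpha_k^{-1}.
\end{equation}
Since $g_{k+1}=(I-\alpha_kH)g_k$, both rules become
\begin{equation}\label{eq:recurrence}
  \mu_{k+1}=D_{\tau_k}\mu_k,
  \qquad
  \tau_{k+1}=\mean(\mu_k).
\end{equation}
In particular, $\tau_k\in[1,\kappa]$ for $k\ge0$ until termination.

\begin{lemma}\label{lem:identity}
For $A\in\R$, let $\phi_A(v):=1-Av+v^2$ and
\[
  \Delta_A(u,v):=u\bigl[(1-u)^2(1+u)+(A-1)(1+v^2)\bigr]+v\bigl[2-A-2Au+2u^2\bigr].
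\]
Then
\begin{equation}\label{eq:identity}
  \phi_A(v)-\phi_A(u)(1-v)^2=\Delta_A(u,v)+u(u^2+v^2)(1-u).
\end{equation}
Moreover, if $\mu_k\ne0$, $u=\alpha_{k+1}\lambda$ and $v=\alpha_k\lambda$, then
\begin{equation}\label{eq:null}
  \int\lambda^{-3}u(u^2+v^2)(1-u)\,d\mu_k=0.
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:identity} expand to
\[
  Au-u^2+(2-A-2Au+2u^2)v+(Au-u^2)v^2 .
\]
The integrand in \eqref{eq:null} is a constant multiple of $1-\alpha_{k+1}\lambda$, which has integral zero by \eqref{eq:recurrence}.
\end{proof}

\begin{proposition}\label{prop:two-point}
For either rule and $k\ge0$, the quantity
\begin{equation}\label{eq:V}
  V_k:=\int\lambda^{-3}\phi_1(\alpha_k\lambda)\,d\mu_k
\end{equation}
satisfies $V_{k+1}\le\bigl(1-\frac1{2\kappa}\bigr)V_k$.
\end{proposition}

\begin{proof}
We may assume $\mu_k\ne0$. By Lemma~\ref{lem:identity}, $V_k-V_{k+1}=\int\lambda^{-3}\Delta_1(u,v)\,d\mu_k$. We have $\Delta_1\ge v(1-2u+2u^2)\ge v/2$. Since $v\in[\kappa^{-1},\kappa]$, we also have $\phi_1(v)/v=v+v^{-1}-1\le\kappa$.
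\end{proof}

For BB2, $\lambda^{-3}\mu_k$ is the spectral measure of the error $x_k-x_*$. Because $2\phi_1(v)=1+(1-v)^2+v^2$, the function \eqref{eq:triangle} equals $2V_k$. It lies between two positive multiples of $\norm{g_k}^2$ that depend only on $\kappa$. This proves Theorem~\ref{thm:main}(ii).

\begin{remark}
For BB1, $2V_k$ is the expression \eqref{eq:triangle} measured in the norm induced by $H^{-1}$. On the trajectory in \cite{YYlyap}, where $H=\diag(1,10)$, $g_{-1}=(1,2)^\T$ and $\alpha_{-1}=5/41$, the objective rises almost tenfold from $k=2$ to $k=4$, while
\[
  (V_0,\dots,V_5)\approx(0.689,\ 0.458,\ 0.224,\ 0.0407,\ 0.0260,\ 0.00111).
\]
However, $V_k$ involves the moment of $\mu_k$ of order $-3$. Centered BB1 records and uncentered BB2 records reveal only moments of order at least $-2$. This one missing moment accounts for the difference between the two parts of Theorem~\ref{thm:main}.
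\end{remark}

\section{An observable Lyapunov function}\label{sec:upper}

We replace $\lambda^{-3}$ in \eqref{eq:V} by a polynomial. Taking $A$ slightly larger than one leaves enough dissipation to absorb the error.

\begin{proposition}\label{prop:upper}
For either rule there is a Lyapunov function for $\mathcal Q(d,\kappa)$ with memory at most $\min\{d+1,C\sqrt\kappa\}$. It depends only on the vectors $g_j$ and $x_{j+1}-x_j$, and it satisfies $W_{k+1}\le(1-c/\kappa)W_k$.
\end{proposition}

\begin{proof}
Take $A=6/5$. Then $2-A-2Au+2u^2\ge2/25$ for all $u$. Hence there is an absolute $c_0\in(0,1)$ such that
\[
  \Delta_A(u,v)\ge c_0E(u,v),
  \qquad
  E(u,v):=u(1+u^3)+v(1+u^2)
  \qquad(u,v\ge0).
\]
Put $\eps_0:=c_0/8$ and $n:=\lceil\sqrt{3\kappa/\eps_0}\,\rceil$. With $T_n$ the Chebyshev polynomial, define
\[
  \Phi(\lambda):=\frac{\kappa\,\bigl(1-T_n(1-2\lambda/\kappa)\bigr)}{2n^2\lambda},
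  \qquad
  G(\lambda):=\frac{1-\Phi(\lambda)}\lambda .
\]
Since $\Phi(0)=1$, $G$ is a polynomial of degree $n-2$. On $[1,\kappa]$ we have $0\le\Phi\le\eps_0/(3\lambda)$. Therefore $G^3=(1-r)\lambda^{-3}$ with $0\le r(\lambda)\le\eps_0/\lambda$. Set
\begin{equation}\label{eq:W}
  W_k:=\int G(\lambda)^3\phi_A(\alpha_k\lambda)\,d\mu_k
      =g_k^\T H^\iota G(H)^3\phi_A(\alpha_kH)\,g_k .
\end{equation}
This lies between two positive multiples of $\norm{g_k}^2$ that depend only on $\kappa$. By Lemma~\ref{lem:identity},
\[
  W_k-W_{k+1}=\int\lambda^{-3}\bigl[(1-r)\Delta_A(u,v)-r\,u(u^2+v^2)(1-u)\bigr]d\mu_k .
\]
Since $r\le\eps_0$ and $rv\le\eps_0$,
\[
  |r\,u(u^2+v^2)(1-u)|\le\eps_0u(u^2+u^3)+\eps_0v(u+u^2)\le2\eps_0E(u,v).
\]
The bracket is thus at least $c_0E/2\ge c_0v/2\ge c_0\phi_A(v)/(2\kappa)$, which proves the contraction.

It remains to evaluate \eqref{eq:W} from a window. If $g_j\ne0$, then $\alpha_j=\norm{x_{j+1}-x_j}/\norm{g_j}$ and $Hg_j=(g_j-g_{j+1})/\alpha_j$. So $m$ records determine $H^ig_k$ for $i\le m-1$, and hence $g_k^\T H^ig_k$ for $i\le2m-2$. The polynomial in \eqref{eq:W} has degree at most $3n-3$, so $m=\lceil3n/2\rceil$ suffices. Alternatively, $d+1$ records determine $H$ on the whole Krylov space of $g_k$, and this also determines $W_k$.
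\end{proof}

\section{Prescribing long steps}\label{sec:block}

Step $k$ of \eqref{eq:recurrence} annihilates any atom located at $\tau_k$. When the recurrence is run backward, an atom of arbitrary mass may therefore be inserted there. We use this freedom to construct a block of seven BB steps. Two of them are prescribed long steps, and the other five barely affect the low end of the spectrum.

In this section the largest eigenvalue is normalized to $1$, and all measures are positive and finitely supported. Let $\eta,\eps>0$ be small and let $0<t\le\eps$. We call $\mu$ \emph{ready at level $t$} if $\mean(\mu)=t$ and
\begin{equation}\label{eq:ready}
  \mu=\nu+|\nu|\,t\,\bigl(v\delta_\xi+t^2u\,\delta_1+\chi\bigr).
\end{equation}
Here $\nu\ne0$ is supported in $(0,\eps]$, $\chi$ is supported in $[0.4,0.6]$, and
\[
  v>0,\qquad|\xi-\tfrac12|\le\eta,\qquad 25\le u\le45,\qquad
  \sum_\lambda\chi\{\lambda\}^{1/8}\le\eps^{1/16}.
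\]
We call $\nu$ the \emph{slow part} of $\mu$. Since $|\chi|\le\eps^{1/2}$, the condition on the mean gives
\begin{equation}\label{eq:v}
  v\xi=1-\mean(\nu)/t+O(\eps^{1/2}).
\end{equation}
Conversely, every $\nu\ne0$ on $(0,\eps]$ with $\mean(\nu)\le\eta t$ is the slow part of a ready measure: take $\chi=0$ and solve for $v$.

\begin{lemma}\label{lem:block}
There is an absolute $\eta\in(0,1/100)$ such that, for every $R\ge1$, the following holds for all sufficiently small $\eps$. Let $t,t'\in(0,\eps]$ with $t'\le Rt$. Let $\bar\nu\ne0$ be supported in $(0,\eps]$, put $\nu':=D_tD_{9t}\bar\nu$, and suppose that
\begin{equation}\label{eq:block-hyp}
  \mean(\bar\nu)\le\eta t,
  \qquad
  \mean(\nu')\le\eta t',
  \qquad
  \Bigl|\frac{t\,|\nu'|}{t'\,|\bar\nu|}-1\Bigr|\le\eta .
\end{equation}
Let $\mu'$ be ready at level $t'$ with slow part $\nu'$. Then \eqref{eq:recurrence} has a solution $(\mu_k,\tau_k)_{k=0}^7$ with
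\[
  \tau_0=9t,\qquad\tau_1=t,\qquad\tau_7=9t',\qquad\mu_7=\mu',
\]
such that $\mu_0$ is ready at level $t$ with slow part $\Gamma\bar\nu$, where $1\le\Gamma(\lambda)\le e^{30\lambda}$.
\end{lemma}

\begin{proof}
Primes denote the data of $\mu'$ in \eqref{eq:ready}. Put
\[
  M:=|\bar\nu|,\quad M':=|\nu'|,\quad r:=\frac{tM'}{t'M},\quad
  \theta:=\frac{\mean(\bar\nu)}t,\quad\theta':=\frac{\mean(\nu')}{t'},\quad
  Q:=\frac{|D_{9t}\bar\nu|}M .
\]
For $x\ge0$ we have $1-2x/9\le(1-x/9)^2\le1+(1-x/9)^2(1-x)^2$. Hence $1-\eta\le Q\le1+2R$. Implied constants below may depend on $R$.

\emph{Step 1: the backward construction.}
Let $\xi\in[\frac12-\eta,\frac12+\eta]$ be a parameter, and let $p,q,s,\zeta,X,Y,Z$ be seven positive unknowns with $\xi<\zeta<0.6$. Set
\[
  \tau_2=\xi-ts,\qquad\tau_3=\xi,\qquad\tau_4=\zeta,\qquad\tau_5=1-t'p,\qquad\tau_6=1-t'q .
\]
For $k=6,\dots,0$, obtain $\mu_k$ by dividing $\mu_{k+1}$ by $(1-\lambda/\tau_k)^2$ and inserting an atom at $\tau_k$. For $k=6,5,4,3,2$ the inserted masses are, respectively,
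\[
  0,\qquad0,\qquad M'Z,\qquad M'X/t',\qquad M'Y/(tt').
\]
For $k=1,0$ they are chosen so that the part of $\mu_0$ in $(0,\eps]$ is $\Gamma\bar\nu$, where
\[
  \Gamma(\lambda):=\prod_{k=2}^6(1-\lambda/\tau_k)^{-2};
\]
they vanish unless $\bar\nu$ has an atom at $t$ or $9t$. Since $\tau_2,\dots,\tau_6\ge0.4$, this $\Gamma$ obeys the stated bounds. It remains to solve the seven equations
\begin{equation}\label{eq:seven}
  \int(\lambda-\tau_{k+1})\,d\mu_k=0\qquad(0\le k\le6).
\end{equation}

Call the atoms of $\mu'$ in $[0.4,0.6]$ \emph{old}, and write their masses as $M'm_\lambda$. Then
\[
  S:=\sum_\lambda m_\lambda^{1/8}=O(\eps^{1/8}).
\]
The division is singular when $\tau_2$, $\tau_3$ or $\tau_4$ meets an old atom. For old atoms we therefore temporarily replace $|\tau_k-\lambda|$ by $\max\{|\tau_k-\lambda|,m_\lambda^{1/8}\}$ in these three denominators. With this truncation, the mass of an old atom in $\mu_2,\dots,\mu_5$ is $O(M'm_\lambda^{1/4})$, and its Lipschitz constant in $\xi$ and the unknowns is $O(M'm_\lambda^{1/8})$. In $\mu_1$ and $\mu_0$ both bounds gain the factors $t^2$ and $t^4$, respectively.

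\emph{Step 2: the limiting equations.}
Put $w:=u'/(pq)^2$ and $h_\tau:=\tau^2/(1-\tau)^2$, and recall that $M'/t'=Mr/t$. Apart from the old atoms, the masses in $\mu_k$ are as follows, up to factors $1+O(\eps)$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}cccccc@{}}
\toprule
$k$ & on $(0,\eps]$ & at $1$ & at $\zeta$ & at $\xi$ & at $\xi-ts$\\
\midrule
6 & $M'$ & $M't'u'/q^2$ & $0$ & $0$ & $0$\\
5 & $M'$ & $M'w/t'$ & $0$ & $0$ & $0$\\
4 & $M'$ & $M'wh_\zeta/t'$ & $M'Z$ & $0$ & $0$\\
3 & $M'$ & $M'wh_\zeta h_\xi/t'$ & $O(M')$ & $M'X/t'$ & $0$\\
2 & $M'$ & $M'wh_\zeta h_\xi^2/t'$ & $O(M')$ & $MrX\xi^2/(t^3s^2)$ & $M'Y/(tt')$\\
1 & $MQ$ & $O(Mt)$ & $O(Mtt')$ & $MrX/(ts^2)$ & $O(M)$\\
0 & $M$ & $81Mt^3rwh_\zeta h_\xi^2$ & $O(Mt^3t')$ & $81MtrX/(\xi s)^2$ & $O(Mt^2)$\\
\bottomrule
\end{tabular}
\end{center}
Divide the equations \eqref{eq:seven} for $k=6,5,\dots,0$ by $M't'$, $M'$, $M'$, $M'/t'$, $M'/t'$, $M$ and $Mt$, respectively. The only old atom that contributes to leading order is $\xi'$, for $k=6$, and its mass is given by \eqref{eq:v}. With
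\[
  K:=9-\theta'-\frac{1-\theta'}{(1-\xi')^2},
\]
the equations become
\begin{equation}\label{eq:limit}
\begin{aligned}
  k=6&:\quad u'/q^2=K, &\qquad k=2&:\quad wh_\zeta h_\xi^2(1-\xi)=Ys,\\
  k=5&:\quad wq=1, & k=1&:\quad rX/s=Q\xi,\\
  k=4&:\quad wh_\zeta p=1+Z(1-\zeta), & k=0&:\quad 81rX/(\xi s^2)=1-\theta,\\
  k=3&:\quad wh_\zeta h_\xi(1-\zeta)=X(\zeta-\xi),
\end{aligned}
\end{equation}
up to error terms. On compact sets of $\xi$ and the unknowns, the error terms and their Lipschitz constants are $O(\eps^{1/8})$.

\emph{Step 3: solving the equations.}
The equations for $k=6,5,1,0$ in \eqref{eq:limit} give
\[
  q=\sqrt{u'/K},\qquad p=\sqrt{Kq},\qquad s=\frac{81Q}{1-\theta},\qquad X=\frac{Q\xi s}r .
\]
The equation for $k=3$ then reads
\begin{equation}\label{eq:zeta}
  \zeta-\xi=B\,\frac{\xi}{(1-\xi)^2}\,\frac{\zeta^2}{1-\zeta},
  \qquad
  B:=\frac{r(1-\theta)}{81qQ^2}.
\end{equation}
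For $\eta=0$ we would have $K=5$, $\sqrt5\le q\le3$ and $0<B\le1/(81\sqrt5)$. Hence, for a small absolute $\eta$ and $\xi\le\zeta\le\xi+0.01$, the right-hand side of \eqref{eq:zeta} lies in $(0,0.007)$, and its partial derivatives in $\xi$ and $\zeta$ lie in $(0,0.05)$. So \eqref{eq:zeta} has a unique root $\zeta\in(\xi,\xi+0.01)$. This root is simple and satisfies $d\zeta/d\xi\ge1$.

The equation for $k=2$ gives $Y>0$. The equation for $k=4$ and the last row of the table give
\[
  Z(1-\zeta)=h_\zeta\sqrt{K/q}-1,
  \qquad
  u=81rh_\zeta h_\xi^2/q,
\]
where $u$ is the limiting value of the coefficient in \eqref{eq:ready} for $\mu_0$. For $\eta=0$ we have $1\le h_\zeta\le1.09$, so the first quantity is at least $\sqrt{5/3}-1$ and the second lies in $[27,40]$. We fix $\eta$ so small that $Z(1-\zeta)\ge1/5$ and $u\in[26,44]$. This choice does not depend on $R$.

The Jacobian of \eqref{eq:limit} in the unknowns is block triangular in the order $q$, $p$, $(X,s)$, $\zeta$, $Y$, $Z$, with nonsingular diagonal blocks. The parameters $(\xi,\xi',u',\theta,\theta',r,Q)$ range over a compact set. Apply the contraction mapping theorem to the Newton map whose Jacobian is frozen at the explicit solution. For small $\eps$, it gives a solution of the truncated equations for every $\xi$. As a function of $\xi$, this solution differs from the explicit one by $O(\eps^{1/8})$ in Lipschitz norm. In particular, $\tau_2,\tau_3,\tau_4$ are functions of $\xi$ whose difference quotients are at least $1/2$.

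\emph{Step 4: removing the truncation.}
The set of $\xi$ for which $|\tau_k-\lambda|<m_\lambda^{1/8}$ for some $k\in\{2,3,4\}$ and some old atom has measure at most $12S$. By H\"older's inequality, $\int\prod_{k=2}^4|\tau_k-\lambda|^{-1/4}\,d\xi$ is bounded uniformly in $\lambda$. For small $\eps$, Markov's inequality therefore provides a $\xi$ at which the truncation is inactive and
\[
  \sum_\lambda\Bigl(m_\lambda\prod_{k=2}^4|\tau_k-\lambda|^{-2}\Bigr)^{1/8}=O(S).
\]
For this $\xi$, the recurrence \eqref{eq:recurrence} holds exactly.

Finally, write $\mu_0$ in the form \eqref{eq:ready}. The measure $\chi$ consists of atoms of mass $O(t)$ at $\zeta$ and $\xi-ts$, and of the old atoms, with masses $O\bigl(t^2t'm_\lambda\prod_{k=2}^4|\tau_k-\lambda|^{-2}\bigr)$. Hence $\sum\chi\{\lambda\}^{1/8}=O(\eps^{1/8})$, which is at most $\eps^{1/16}$ for small $\eps$. So $\mu_0$ is ready at level $t$.
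\end{proof}

\section{A growing pseudo-orbit}\label{sec:pump}

An \emph{$N$-pseudo-orbit} in $[a,b]$ is a sequence of nonzero positive measures $\mu_k$ on $[a,b]$ and numbers $\tau_k\in[a,b]$ such that
\begin{equation}\label{eq:pseudo}
  \tau_{k+1}=\mean(\mu_k),
  \qquad
  \int\lambda^j\,d\mu_{k+1}=\int\lambda^j\,d(D_{\tau_k}\mu_k)
  \quad(j=-2,\dots,N).
\end{equation}
Thus the measure may be altered between steps, provided that these moments do not change.

\begin{proposition}\label{prop:pseudo}
There are absolute constants $C_0,N_0$ such that, for every $N\ge N_0$, there exist an $N$-pseudo-orbit $(\mu_k,\tau_k)_{k\ge0}$ in $[1,C_0N^2]$ and constants $\rho>1$ and $C_N$ with
\begin{equation}\label{eq:growth}
  |\mu_k|\le C_N\rho^{2k},
  \qquad
  \int P^2\,d\mu_k\ge C_N^{-1}\rho^{2k}
\end{equation}
for all $k$ and every monic polynomial $P$ of degree at most $N$.
\end{proposition}

The slow parts will have three components: an \emph{anchor} at the lowest eigenvalue, a heavy \emph{relay} atom above it, and a \emph{shield} of about $N$ atoms. A small change in the shield hides a doubling of the anchor from all the moments in \eqref{eq:pseudo}. A sweep of prescribed steps then annihilates the shield and the relay and grows new ones, at almost no cost to the anchor. The relay keeps the mean of the slow part small while the shield is large.

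\subsection*{The sweeps}
Let $\eta$ be as in Lemma~\ref{lem:block}, and put $\eta_1:=\eta/100$. Let $\gamma:=3^{1/j_0}$, with an integer $j_0$ so large that $\gamma\le1+\eta_1$. For $i\in\{0,1\}$ define
\[
  L_i:=\{(j-i/2)^2:j\ge1\},
  \qquad
  E_i:=\{e\,\gamma^{\,j+i/2}:j\in\mathbb Z\}.
\]
These four sets are pairwise disjoint, since $e$ is transcendental. Each is mapped into itself by $\lambda\mapsto9\lambda$.

Fix $J$ so large that $E_i\cap[1,J]$ has at least $20$ points, and that consecutive points of $L_i$ have ratio at most $\gamma$ whenever the larger exceeds $J/2$. Fix also $w_i\in E_i\cap[\frac1{100},\frac1{80}]$ and a relay position $r_i\in E_i$ with $r_i\le\eta_1/200$. The shield $A_i$ consists of the first $N$ points of $L_i$ together with $E_i\cap[1,J]$.

Four parameters remain: a small $\sigma$ and large $\Omega$, $\Lambda$ and $N$, chosen in this order. In this section $c$, $C$ and all implied constants are independent of these four. Put
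\[
  \ell:=\Omega^{-2/5},\qquad a:=\sigma\ell,\qquad b:=\Lambda N^2,\qquad
  \ell_i:=\min\bigl(E_i\cap[\ell,\infty)\bigr).
\]
The \emph{sweep of type $i$} is the following list of levels.
\begin{itemize}
\item The \emph{descent} lists the first $N$ points of $L_i$ and the points of $E_i\cap[\ell,J]$, together in decreasing order. The level $w_i$ is repeated $\lceil r_i^{-1}\log(\Omega/\sigma)\rceil$ times.
\item The \emph{ascent} then lists the points of $L_i$ nearest to $\Omega\ell_i\gamma^j$, for $j=0,1,\dots$, as long as $\Omega\ell_i\gamma^j\le N^2$.
\end{itemize}
Sweeps of the two types alternate. Consecutive levels, within a sweep or across two sweeps, have ratio in $[1-2\eta_1,1+2\eta_1]$. The only exception is the \emph{jump} from $\ell_i$ to the first level of the ascent, whose ratio is $\Omega(1+O(\Omega^{-3/10}))$. For large $N$, a sweep has at most $2N$ levels. The sum of $1/t$ over its levels is at most $C/\ell$, and over its levels above $w_i$ it is at most $C$.

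For a final segment $\mathcal T$ of the sweep of type $i$, put
\[
  P_{\mathcal T}(\lambda):=\prod_{t\in\mathcal T}\Bigl(1-\frac\lambda t\Bigr)\Bigl(1-\frac\lambda{9t}\Bigr).
\]
Write $P$ for this product over the whole sweep, and let $P_A(\lambda):=\prod_{t\in A_i}(1-\lambda/t)$.

\begin{lemma}\label{lem:products}
Let $\beta\in A_{1-i}\cup\{r_{1-i}\}$. Then
\begin{equation}\label{eq:products}
  |P_{\mathcal T}(\beta)|\ge
  \begin{cases}
    c\,\ell^{-2}\beta^{-3},&\ell_i\in\mathcal T,\\
    c\,\beta^{-3},&\ell_i\notin\mathcal T,
  \end{cases}
  \qquad\quad
  \Bigl|\frac{P(\beta)}{P_A(\beta)}\Bigr|\ge c\,\beta^{-3}.
\end{equation}
Moreover,
\begin{equation}\label{eq:derivative}
  |P_A'(\lambda)|\ge c\,\lambda^{19}e^{\lambda/(2N)}\qquad(\lambda\in A_i).
\end{equation}
\end{lemma}

\begin{proof}
The infinite product $\Pi_i(\lambda):=\prod_{t\in L_i}(1-\lambda/t)$ equals $\sin(\pi\sqrt\lambda)/(\pi\sqrt\lambda)$ for $i=0$ and $\cos(\pi\sqrt\lambda)$ for $i=1$. Hence $|\Pi_i(\beta)|$ and $|\Pi_i(\beta/9)|$ are at least $c\beta^{-1/2}$ on $A_{1-i}$. Let $\beta\in A_{1-i}$, and split the levels of $\mathcal T$ into three groups.

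The descent levels in $L_i$ form an initial segment of $L_i$. As $t$ increases, the factors $|1-\beta/t|$ first exceed one and then stay at most one. So each partial product is at least $\min\{1,|\Pi_i(\beta)|\}\ge c\beta^{-1/2}$. The same holds for the factors $|1-\beta/(9t)|$.

Among the levels in $E_i$, boundedly many exceed $w_i$, and each of their factors is at least $c$. The others satisfy $9t\le\beta/2$, so their factors are at least one. The level $\ell_i$ contributes at least $c\ell^{-2}$.

The ascent supplies two sequences of roots, $t$ and $9t$. Both lie in $L_i$ and have successive ratios at least $\sqrt\gamma$. In each sequence, the at most two roots adjacent to $\beta$ give factors at least $c\beta^{-1/2}$. The remaining factors have product at least $\prod_{j\ge1}(1-\gamma^{-j/2})^2$.

Multiplying these bounds proves the first estimate in \eqref{eq:products}. The second follows in the same way when the factors of $P_A$ are left out.

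Now let $\beta=r_{1-i}$, an absolute constant for which $|P_A(\beta)|\le1$. The levels above $w_i$ contribute at least $c$ in total, and so do the boundedly many levels in $[\beta/18,w_i)$. Every lower level contributes at least one, and $\ell_i$ contributes at least $c\ell^{-2}$. The repetitions of $w_i$ contribute at least $(\sigma/\Omega)^C$. If $\mathcal T$ contains any of them, it also contains at least $c\log\Omega$ levels in $(\ell_i,\sqrt\ell\,]$. Each of these contributes at least $c/\ell$, which outweighs the loss for large $\Omega$. This completes the proof of \eqref{eq:products}.

For \eqref{eq:derivative}, let $\lambda\in A_i\cap L_i$. Then $|\Pi_i'(\lambda)|\ge1/(2\lambda)$. The factors of $\Pi_i$ beyond the first $N$ are positive at $\lambda$, and their product is at most $\exp(-\lambda\sum_{j>N}j^{-2})\le e^{-\lambda/(2N)}$. Each of the at least $20$ points of $E_i\cap[1,J]$ contributes a factor of modulus at least $c\lambda$. This gives \eqref{eq:derivative} on $A_i\cap L_i$. At the boundedly many points of $A_i\cap E_i$, it follows from $\Pi_i(\lambda)\ne0$.
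\end{proof}

\subsection*{Doubling the anchor}
Put
\[
  \varpi(\lambda):=\sigma\Omega\,\lambda^{-10}e^{-\lambda/(2N)}.
\]
A measure $\nu$ on $\{a,r_i\}\cup A_i$ is \emph{admissible of type $i$} if
\[
  \nu\{a\}=1,\qquad
  \Omega\le\nu\{r_i\}\le(1+\sigma)\Omega,\qquad
  \tfrac12\varpi(\lambda)\le\nu\{\lambda\}\le2\varpi(\lambda)e^{\lambda/(4N)}\quad(\lambda\in A_i).
\]
We use Section~\ref{sec:block} with the spectrum multiplied by $b$. Take $\eps$ from Lemma~\ref{lem:block} for $R=2\Omega$, and put $\Lambda:=\max\{240,2/\eps\}$. All levels and slow atoms are then at most $2N^2\le\eps b$.

\begin{lemma}\label{lem:sweep}
Let $t^{(i)}$ be the first level of the sweep of type $i$. Let $\mu'$ be ready at level $t^{(1-i)}$, with slow part $\nu'$ admissible of type $1-i$. Then there are measures $\mu$ and $\tilde\mu$ on $[a,b]$, both ready at level $t^{(i)}$, with the following properties.
\begin{enumerate}
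\item[(a)] Twice the slow part of $\mu$ is admissible of type $i$.
\item[(b)] The moments of $\mu$ and $\tilde\mu$ of orders $-2,\dots,N$ agree.
\item[(c)] The recurrence \eqref{eq:recurrence} leads from $(\tilde\mu,9t^{(i)})$ to $(\mu',9t^{(1-i)})$, in seven steps for each level of the sweep of type $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
  \nu_0:=P^{-2}\nu'+\frac12\Bigl(\Omega\,\delta_{r_i}+\sum_{\lambda\in A_i}\varpi(\lambda)\delta_\lambda\Bigr).
\]
Let $\nu_1,\nu_2,\dots$ be its successive images under $D_tD_{9t}$, as $t$ runs through the sweep. The last image is $\nu'$, because $P$ vanishes on $A_i\cup\{r_i\}$.

We apply Lemma~\ref{lem:block} to the levels in reverse order. At each stage, the lemma is needed for a pair $\hat\Gamma\nu_j$, $\hat\Gamma\nu_{j+1}$, where $\hat\Gamma$ is the product of the multipliers obtained so far. Thus
\begin{equation}\label{eq:Gamma}
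  1\le\hat\Gamma(\lambda)\le e^{60N\lambda/b}\le e^{\lambda/(4N)},
\end{equation}
and $\hat\Gamma\le1+\sigma$ at $a,r_0,r_1$ for large $N$. It suffices to verify \eqref{eq:block-hyp} for every multiplier satisfying \eqref{eq:Gamma}.

\emph{Step 1: the masses.}
The measures $\hat\Gamma\nu_j$ have the following components.
\begin{itemize}
\item The anchor has mass in $[1,1+C\sigma]$ throughout, since $a\sum1/t\le C\sigma$.
\item The atoms of type $i$ do not grow in $\nu_j$ before they are annihilated in the descent. The shield $A_i$ has mass and first moment at most $C\sigma\Omega$, and it is gone before the level $w_i$ is reached. Up to that time the relay $r_i$ has mass at least $c\Omega$. After the repetitions of $w_i$ it has mass at most $\sigma$, and it is gone once the level is below $r_i$.
\item The atoms of type $1-i$ are controlled by \eqref{eq:products}. Before the jump, their total mass and first moment are at most $C\Omega\ell^4=C\Omega^{-1/5}\ell$. After the jump, the shield $A_{1-i}$ has mass and first moment at most $C\sigma\Omega$. The relay $r_{1-i}$ then has mass $(1+O(\sigma))\Omega$, since the sum of $1/t$ over the ascent is $O(\Omega^{-3/5})$.
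\end{itemize}

\emph{Step 2: the hypotheses of Lemma~\ref{lem:block}.}
Let $t$ be the level about to be applied to $\nu_j$, with $t=t^{(1-i)}$ at the end of the sweep. By Step~1,
\[
  \mean(\hat\Gamma\nu_j)\le
  \begin{cases}
    \max\{r_0,r_1\}+C\sigma+C\Omega^{-1/5}\ell,&t\ge w_i,\\
    a+\sigma t+C\Omega^{-1/5}\ell,&\ell\le t<w_i.
  \end{cases}
\]
For small $\sigma$ and large $\Omega$, both bounds are at most $\eta_1t$. This gives the first two conditions in \eqref{eq:block-hyp}.

For the third, let $M,M'$ be the masses before and after the level $t$, and let $t'$ be the next level. The function $(1-x)^2(1-x/9)^2$ is at least $1-3x$ on $[0,\infty)$ and at most one on $[0,2]$. Hence
\[
  (1-3\eta_1)M\le M'\le M+\frac{\eta_1t'}{2t}M'.
\]
Away from the jump, this gives $|tM'/(t'M)-1|\le10\eta_1$. At the jump, Step~1 gives $M=1+O(\sigma)$ and $M'=(1+O(\sigma))\Omega$, while $t'/t=(1+O(\sigma))\Omega$. So \eqref{eq:block-hyp} holds at every level. We obtain a measure $\tilde\mu$ with property (c) and slow part $\hat\Gamma\nu_0$.

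\emph{Step 3: exchanging moments.}
Let $\vartheta$ be the part of $\hat\Gamma\nu_0$ that consists of the atoms of type $1-i$ and the excess of the anchor mass over $1/2$. Define
\[
  \vartheta^*:=\sum_{\lambda\in A_i}\vartheta_\lambda\delta_\lambda,
  \qquad
  \vartheta_\lambda:=\lambda^2\int\frac{P_A(\beta)}{P_A'(\lambda)(\beta-\lambda)}\,\frac{d\vartheta(\beta)}{\beta^2},
  \qquad
  \mu:=\tilde\mu-\vartheta+\vartheta^* .
\]
Since $|A_i|\ge N+3$, Lagrange interpolation of $\beta^{j+2}$ on $A_i$ is exact for $-2\le j\le N$. This proves (b).

The supports of $\vartheta$ and $\vartheta^*$ are at distance at least $c$. We have $|P_A(a)|\le1$, and \eqref{eq:products} gives $|P_A(\beta)|/P(\beta)^2\le C\ell^2\beta^6$ at the atoms of type $1-i$. Together with \eqref{eq:derivative}, this yields
\begin{equation}\label{eq:hide}
  |\vartheta_\lambda|
  \le C\lambda^{-17}e^{-\lambda/(2N)}\bigl(a^{-2}+\Omega\ell^2\bigr)
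  \le C\sigma^{-3}\Omega^{-1/5}\,\varpi(\lambda)
  \le\tfrac14\varpi(\lambda)
\end{equation}
for large $\Omega$. So twice the slow part of $\mu$ has mass $1$ at $a$, mass $\hat\Gamma\Omega$ at $r_i$, and mass within $\varpi/2$ of $\hat\Gamma\varpi$ on $A_i$. This proves (a), and in particular $\mu$ is positive. The slow parts of $\mu$ and $\tilde\mu$ have the same mass and mean, so $\mu$ is ready.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pseudo}]
Choose a measure that is ready at level $t^{(0)}$ and has an admissible slow part of type $0$. Readiness and \eqref{eq:recurrence} are invariant under multiplication of the measure by a positive constant. We may therefore apply Lemma~\ref{lem:sweep} backward through $2n$ sweeps. After multiplication by $4^n$, this gives a finite $N$-pseudo-orbit in $[a,b]$ whose slow part at the end of the $j$th sweep is $2^j$ times an admissible measure.

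The length of a sweep is independent of $j$ and $n$, and one step multiplies each mass by at most $(b/a)^2$. Hence, throughout the $j$th sweep, the total mass is at most $C_N2^j$, and every atom of the shield present at its end has mass at least $2^j/C_N$. That shield is one of two fixed sets of more than $N$ points. So \eqref{eq:growth} holds uniformly in $n$, with $\rho:=2^{1/T}$, where $T$ is the number of steps in two consecutive sweeps.

Conditions \eqref{eq:pseudo} and \eqref{eq:growth} are preserved under weak limits. A diagonal subsequence as $n\to\infty$ therefore gives an infinite pseudo-orbit. Finally, divide the spectrum by $a$. The parameters $\sigma,\Omega,\Lambda$ were chosen independently of $N$, so $C_0:=\Lambda/a$ is absolute.
\end{proof}

\begin{remark}
Step~2 of Lemma~\ref{lem:sweep} needs $\Omega\ll\ell^{-3}$, and \eqref{eq:hide} needs $\ell^{-2}\ll\Omega$. To preserve the moment of order $-3$ as well, one would need $\ell^{-3}\ll\Omega$. The construction thus fails exactly where Proposition~\ref{prop:two-point} says that it must.
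\end{remark}

\section{The lower bound and the failure of bounded-window safeguards}\label{sec:lower}

We now realize the pseudo-orbit by vectors. In this section the constants implied by $\asymp$, and the constants $c_N$ and $C_N$, may depend on $N$.

\begin{lemma}\label{lem:realize}
Let $n\ge3$, $N\ge\max\{2n,N_0\}$ and $d\ge n+1$. For either rule there are triples $(x_k,g_k,f_k)_{k\ge0}$ in $\R^d\times\R^d\times\R$ with
\[
  \norm{g_k}^2\asymp f_k\asymp\rho^{2k},
\]
such that any $n$ consecutive triples are the first $n$ records, including the warm-up record, of a BB trajectory on some $f\in\mathcal Q(d,C_0N^2)$ with $f_*=0$. For BB1, each of these quadratics also has $x_*=0$.

If $d$ is sufficiently large, one can also arrange that $\norm{x_k}\asymp\rho^k$ and $\norm{x_k-x_j}\ge c_N\rho^k$ whenever $k\ge n+2$ and $j<k$.
\end{lemma}

\begin{proof}
Take the pseudo-orbit of Proposition~\ref{prop:pseudo}, and put $p_{k,j}(\lambda):=\prod_{l=0}^{j-1}(1-\lambda/\tau_{k+l})$. Induction on $j$ in \eqref{eq:pseudo} gives
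\begin{equation}\label{eq:propagate}
  \int\lambda^s\,d\mu_{k+j}=\int\lambda^sp_{k,j}^2\,d\mu_k
  \qquad(-2\le s\le N-2j+2).
\end{equation}
The $(n+1)$-point Gauss rule for $\lambda^{-2}\mu_k$, multiplied by $\lambda^2$, is a positive measure on $[1,C_0N^2]$ with the same moments as $\mu_k$ of orders $-2,\dots,2n-1$. It is the measure \eqref{eq:measure} of a starting point for some quadratic in $\mathcal Q(d,C_0N^2)$ with $x_*=0$ and $f_*=0$. Run BB on this \emph{$k$th model} with warm-up step $1/\tau_k$. By \eqref{eq:propagate}, its reciprocal steps are $\tau_k,\dots,\tau_{k+n}$.

Let $z_{k,0},\dots,z_{k,n}$ be the first $n+1$ iterates of this run for BB1, and its first $n+1$ gradients for BB2. In both cases
\[
  z_{k,j}^\T z_{k,l}=\int\lambda^{\iota-2}p_{k,j}\,p_{k,l}\,d\mu_k
  \qquad(0\le j,l\le n).
\]
By \eqref{eq:pseudo}, the lists $(z_{k,1},\dots,z_{k,n})$ and $(z_{k+1,0},\dots,z_{k+1,n-1})$ have the same Gram matrix. After applying an orthogonal transformation to each model in turn, we may assume that they coincide. Then $z_{k,j}=z_{k+j}$ for a single sequence $(z_k)$.

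For BB1, put $x_k:=z_k$ and $g_k:=\tau_k(z_k-z_{k+1})$. For BB2, put $g_k:=z_k$, $x_0:=0$ and $x_{k+1}:=x_k-g_k/\tau_k$, and translate the $k$th model so that it starts at $x_k$. In both cases put
\[
  f_k:=\frac12\int\lambda^{-1-\iota}\,d\mu_k .
\]
By \eqref{eq:propagate}, the triples with indices $k,\dots,k+n-1$ are the first $n$ records of the $k$th model. The estimates on $g_k$ and $f_k$ follow from \eqref{eq:growth}, as does $\norm{x_k}\le C_N\rho^k$.

For the last assertion, note that by \eqref{eq:growth} the component of $z_{k+n}$ orthogonal to $z_k,\dots,z_{k+n-1}$ has norm at least $c_N\rho^k$. When the $k$th model is transformed, for $k\ge1$, this component may be given any direction orthogonal to those $n$ vectors. If $d\ge n+D+1$, we choose a direction that is also orthogonal to the last $D$ iterates constructed so far. The next iterate is then at distance at least $c_N\rho^k$ from these iterates and from the origin. All earlier iterates have norm at most $C_N\rho^{k-D}$. The constants do not depend on $D$, so a large $D$ gives the claim.
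\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound in (i) remains. Let $W$ be a Lyapunov function with memory $m$. Put $n:=m+2$ and $N:=\max\{2n,N_0\}$, and suppose that $d\ge m+3$ and $\kappa\ge C_0N^2$.

For $\eps>0$, evaluate $W$ on the triples $(\eps x_k,\eps g_k,\eps^2f_k)$ from Lemma~\ref{lem:realize}. For each $k\ge1$, those with indices $k-1,\dots,k+m$ are records of a single trajectory, whose warm-up step starts at index $k-1$. For BB1 they are also its centered records. Hence \eqref{eq:lyapunov-def} holds along the whole sequence for $k\ge1$, and
\[
  \omega_1(\eps\norm{g_k})\le W_k\le W_1\le\omega_2(\eps\norm{g_1}).
\]
Since $\norm{g_k}\to\infty$, it follows that $\omega_1(1)\le\omega_2(\eps\norm{g_1})$ for every $\eps>0$. This is impossible.

Therefore $d<m+3$ or $\kappa<C_0\max\{2m+4,N_0\}^2$. As $m\ge1$, either inequality gives $m\ge c\min\{d,\sqrt\kappa\}$.
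\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
Apply Lemma~\ref{lem:realize} with $n:=m+2$, $N:=\max\{2n,N_0\}$ and $d$ large, and discard the triples with $k<n+2$. For small $\eps>0$, the closed balls $B_k$ with centers $x_k$ and radii $\eps\rho^k$ are disjoint, and $f_k+g_k^\T(x-x_k)\ge f_k/2$ on $B_k$.

Let $\psi:\R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to one near the origin. Define
\[
  F(x):=\frac12\norm x^2+\sum_k\psi\Bigl(\frac{x-x_k}{\eps\rho^k}\Bigr)
  \Bigl(f_k+g_k^\T(x-x_k)-\frac12\norm x^2\Bigr).
\]
The sum is locally finite, and $F(x_k)=f_k$, $\nabla F(x_k)=g_k$. On $B_k$, the derivatives of order $j\le2$ of the two factors are $O(\rho^{-jk})$ and $O(\rho^{(2-j)k})$, respectively. So the Hessian of $F$ is bounded. Since $f_k\asymp\norm x^2$ on $B_k$, we also have $F(x)\ge c_N\norm x^2$ everywhere.

Any three consecutive triples belong to a BB trajectory on a quadratic, so the steps obey \eqref{eq:bb}. Thus $(x_k)$ is a BB trajectory on $F$. Its remaining properties are those of Lemma~\ref{lem:realize}.
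\end{proof}

\section{Conclusion and limitations}

On a fixed quadratic, the BB dynamics have the positive definite two-point Lyapunov function \eqref{eq:V}. For BB2 it depends only on two iterates and the minimizer. In the other three settings of Theorem~\ref{thm:main} it involves one spectral moment that the records do not contain, and any substitute needs a window of order $\min\{d,\sqrt\kappa\}$. The same obstruction forces every globally convergent safeguard with a bounded window to alter the method on some quadratic.

Theorem~\ref{thm:main} determines the order of the least memory. The constant in the lower bound is very small, and we have not tried to optimize it. The contraction factors of our Lyapunov functions have the correct order in $\kappa$, but they are weaker than the sharp factor of \cite{YYsharp}. The function in Theorem~\ref{thm:divergence} is not claimed to be convex. That theorem also leaves open what can be achieved by safeguards that make additional oracle calls, or that carry a reference value from arbitrarily far in the past, as in \cite{DaiFletcher,ZhangHager}.

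\begin{thebibliography}{99}

\bibitem{Akaike}
H.~Akaike, \emph{On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math. \textbf{11} (1959), 1--16.

\bibitem{AzmiKunisch}
B.~Azmi and K.~Kunisch, \emph{Analysis and performance of the Barzilai--Borwein step-size rules for optimization problems in Hilbert spaces}, arXiv:1806.10974, 2018.

\bibitem{BB}
J.~Barzilai and J.~M. Borwein, \emph{Two-point step size gradient methods}, IMA J. Numer. Anal. \textbf{8} (1988), 141--148.

\bibitem{BurdakovDaiHuang}
O.~Burdakov, Y.-H. Dai, and N.~Huang, \emph{Stabilized Barzilai--Borwein method}, J. Comput. Math. \textbf{37} (2019), 916--936.

\bibitem{DaiFletcher}
Y.-H. Dai and R.~Fletcher, \emph{Projected Barzilai--Borwein methods for large-scale box-constrained quadratic programming}, Numer. Math. \textbf{100} (2005), 21--47.

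\bibitem{DaiLiao}
Y.-H. Dai and L.-Z. Liao, \emph{$R$-linear convergence of the Barzilai and Borwein gradient method}, IMA J. Numer. Anal. \textbf{22} (2002), 1--10.

\bibitem{Fletcher}
R.~Fletcher, \emph{On the Barzilai--Borwein method}, in Optimization and Control with Applications, Springer, 2005, pp.~235--256.

\bibitem{GolubMeurant}
G.~H. Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press, 2010.

\bibitem{GDT}
B.~Goujaud, A.~Dieuleveut, and A.~Taylor, \emph{Counter-examples in first-order optimization: a constructive approach}, arXiv:2303.10503, 2023.

\bibitem{GPS}
A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v s, \emph{Any nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl. \textbf{17} (1996), 465--469.

\bibitem{GLL}
L.~Grippo, F.~Lampariello, and S.~Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal. \textbf{23} (1986), 707--716.

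\bibitem{KDG}
I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov, \emph{Forgetting matters: when subspace optimization accelerates without the strong convexity parameter}, arXiv:2611.00727, 2026.

\bibitem{LiSun}
D.~Li and R.~Sun, \emph{On a faster $R$-linear convergence rate of the Barzilai--Borwein method}, arXiv:2101.00205, 2021.

\bibitem{MalitskyMishchenko}
Y.~Malitsky and K.~Mishchenko, \emph{Adaptive gradient descent without descent}, Proc. 37th International Conference on Machine Learning, 2020.

\bibitem{OuThemelis}
H.~Ou and A.~Themelis, \emph{Safeguarding adaptive methods: global convergence of Barzilai--Borwein and other stepsize choices}, arXiv:2404.09617, 2024.

\bibitem{Raydan1993}
M.~Raydan, \emph{On the Barzilai and Borwein choice of steplength for the gradient method}, IMA J. Numer. Anal. \textbf{13} (1993), 321--326.

\bibitem{Raydan1997}
M.~Raydan, \emph{The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem}, SIAM J. Optim. \textbf{7} (1997), 26--33.

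\bibitem{TVL}
A.~Taylor, B.~Van Scoy, and L.~Lessard, \emph{Lyapunov functions for first-order methods: tight automated convergence guarantees}, arXiv:1803.06073, 2018.

\bibitem{YYsharp}
S.~Yang and Y.-X. Yuan, \emph{The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces}, arXiv:2608.07839, 2026.

\bibitem{YYlyap}
S.~Yang and Y.-X. Yuan, \emph{Lyapunov functions and $R$-linear convergence for quadratic Barzilai--Borwein dynamics}, arXiv:2609.12084, 2026.

\bibitem{ZhangHager}
H.~Zhang and W.~W. Hager, \emph{A nonmonotone line search technique and its application to unconstrained optimization}, SIAM J. Optim. \textbf{14} (2004), 1043--1056.

\end{thebibliography}

\end{document}
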